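# Most simple explanations without sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kwisthout's *most simple explanation* in a Bayesian network is the explanation that is most probable for a majority of the assignments to the intermediate variables. It is found by sampling, which takes on the order of $\varepsilon^{-2}$ samples to resolve a margin $\varepsilon$. We ask whether sampling is necessary, and whether its quadratic cost is. For networks of fixed treewidth and fixed variable cardinality, neither is. For every fixed $\delta>0$, we give a deterministic algorithm that estimates the vote shares of all explanations within $\varepsilon$, in time $\varepsilon^{-1-\delta}$ times a polynomial in the size of the network. No exponent below $1$ is possible for this task. A second deterministic algorithm is fixed-parameter tractable in treewidth and cardinality, and polynomial in $1/\varepsilon$. Deciding exactly whether some explanation has a majority is $\mathsf{PP}^{\mathsf{NP}}$-complete, and is $\mathsf{PP}$-complete for binary networks of treewidth at most four.

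## 1 Introduction

Abduction in a Bayesian network has to deal with variables that are neither observed nor part of the explanation. Partial MAP sums these *intermediate* variables out. Kwisthout [12] proposed what amounts to an election. Each joint value assignment to the intermediate variables, which we call a *context*, votes for the explanation that is most probable in that context. An explanation with a majority of the votes is the *most simple* one. We call the fraction of contexts that vote for an explanation its *share*.

When the treewidth is small, a single vote is easy to compute. The algorithm of [12] therefore polls random contexts. The later work on most frugal explanations [13] also relies on sampling. Polling has two drawbacks.

**Example 1.1.** *A pipeline has a hundred sections, each of which may be leaking, and each with a gauge that nobody has read. An engineer wants to explain a loss of pressure. Every combination of gauge readings votes for a pattern of leaks, so there are exponentially many voters and exponentially many candidates. Suppose that two patterns have shares $0.501$ and $0.499$. A poll needs on the order of a million contexts to separate them reliably, and even then it can name the wrong one.*

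A footnote in [12] allows that fast algorithms without sampling might exist, but we know of no published one. This paper gives two. Let $w$ be the treewidth, $c\ge2$ the largest number of values of a variable, and $\|\mathcal B\|$ the encoding length of the network.

* For fixed $w$, $c$ and $\delta>0$, all shares can be estimated within $\varepsilon$ in deterministic time $\mathrm{poly}(\|\mathcal B\|)\cdot\varepsilon^{-1-\delta}$ (Theorem 4.4). This is our main result. It removes the possibility of error and improves the dependence on $\varepsilon$ almost quadratically. The degree of the polynomial depends on $w$, $c$ and $\delta$.
* The same estimates can be computed in deterministic time $2^{O(c^{w+1})}(\|\mathcal B\|/\varepsilon)^{O(1)}$, with an absolute constant in the last exponent (Theorem 5.2).

The probability tables may be arbitrary. Both results also hold when contexts are weighted by their posterior probability.

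The closest earlier work is on deterministic approximate counting. For one linear inequality in independent bits, time nearly linear in $1/\varepsilon$ is known [11, 18]. In our terms, this is a two-candidate election in a naive Bayes network. For $k$ knapsack inequalities, the algorithm of [11] takes time $(n/\varepsilon)^{O(k^2)}$. Distributions of messages have also been compressed to approximate total variation distance [7, 10]. There the deterministic bound of Fu [10] for mixtures with $K$ components grows as $\varepsilon^{-2K}$. These algorithms achieve relative error, whereas ours achieve additive error, which is what an election needs. The new feature here is that the exponent of $1/\varepsilon$ stays near $1$ for every fixed message dimension, and on branching decompositions.

We use several ideas from elsewhere. Lemma 4.2 combines the reduction of inequalities to equalities on prefixes [21] with moduli built from small primes, following Chan and Lewenstein [5]. Fischer, Jin and Xu [8] give a closely related deterministic approximation of convolutions. Lemma 4.3 is an adaptive form of Smolyak's sparse grids [17]. It adds a local fitting step, so that errors grow by only a constant factor when the construction is iterated. Section 5 uses the discrepancy approach to boxes [1, 2, 15], the usual range-tree recurrence [14], and merge-and-reduce [6].

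Section 2 fixes notation. Section 3 treats the exact problem, and Sections 4 and 5 give the two algorithms. Section 6 concludes.

## 2 Preliminaries

A Bayesian network $\mathcal B$ is given by a directed acyclic graph and conditional probability tables with rational entries. Its variables are partitioned into an explanation set $\mathbf M$, intermediate variables $\mathbf I$, and evidence variables with observed values $\mathbf e$, where $\Pr(\mathbf e)>0$. We write $\Omega(\mathbf X)$ for the set of joint value assignments to $\mathbf X$.

The *vote* of a context $\mathbf i\in\Omega(\mathbf I)$ is
$$W(\mathbf i)=\operatorname{argmax}_{\mathbf m}\Pr(\mathbf m,\mathbf i,\mathbf e).$$
Ties go to the lexicographically first explanation. A context with $\Pr(\mathbf i,\mathbf e)=0$ abstains. The *share* of $\mathbf m$ is $\mu\{\mathbf i:W(\mathbf i)=\mathbf m\}$, where $\mu$ is the uniform distribution on $\Omega(\mathbf I)$. In Sections 4 and 5, $\mu$ may also be the posterior $\Pr(\mathbf i\mid\mathbf e)$.

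MAJORITY EXPLANATION
**Instance:** $\mathcal B$, $\mathbf M$, $\mathbf I$ and $\mathbf e$.
**Question:** Does some explanation have share greater than $\frac12$?

APPROXIMATE SHARES
**Instance:** As above, and a rational number $0<\varepsilon<1$.
**Output:** A list of explanations with estimates, such that every share is within $\varepsilon$ of its estimate. Unlisted explanations have estimate $0$.

These problems follow the definition and the algorithm of [12]. The decision variant studied in [12] instead compares $\Pr(\mathbf m,\mathbf i,\mathbf e)$ with a fixed threshold. That is a different problem, and we do not consider it.

Treewidth refers to the moral graph. A tree decomposition of width $w$ can be found in time $2^{O(w^3)}\mathrm{poly}(\|\mathcal B\|)$ [3]. It can be turned into a rooted binary decomposition of width at most $3w+2$ and logarithmic height [4].

We use three facts about counting classes.

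1. $\mathsf{PP}$ is closed under polynomial-time reductions that make a constant number of rounds of parallel queries, and the proof relativizes [9].
2. It is $\mathsf{PP}^{\mathsf{NP}}$-complete to decide whether a CNF formula $\phi(x,\cdot)$ is satisfiable for more than half of all $x$ [20, 22]. By closure under complement and padding, the same holds with "unsatisfiable" in place of "satisfiable".
3. It is $\mathsf{PP}$-complete to decide whether a Subset Sum instance has more than $q$ solutions, since Satisfiability reduces parsimoniously to Subset Sum [16].

All measures below have finite support. A *signed* measure $\nu$ may have negative weights, and $\|\nu\|$ is the sum of the absolute weights. For $\theta\in\mathbb Z^d$, we write $\nu(\le\theta)$ for the weight of the *orthant* $\{p:p_k\le\theta_k\text{ for all }k\}$. Two measures are *$\eta$-close* if they differ by at most $\eta$ on every orthant. By finiteness of the supports, this also covers thresholds $+\infty$. We write $[\,\cdot\,]$ for the indicator of a condition.

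## 3 Computational Complexity

We first show that some margin is needed, even at small treewidth. In both constructions, all unobserved variables are uniformly distributed binary roots. We can multiply their joint probability by any table with entries in $[0,1]$, by adding a child that has this table and is observed to be TRUE.

**Theorem 3.1.** *MAJORITY EXPLANATION is $\mathsf{PP}^{\mathsf{NP}}$-complete. It is $\mathsf{PP}$-complete for binary networks of treewidth at most $4$, even when $|\mathbf M|=2$.*

*Proof.* A vote can be computed in polynomial time with an $\mathsf{NP}$ oracle, and without an oracle if the treewidth is bounded. In a first round, ask for each variable in $\mathbf M$ and each of its values whether more than half of the contexts vote for an explanation containing that value. The answers leave at most one possible majority explanation. In a second round, ask whether its share exceeds $\frac12$. Fact 1 gives both membership claims.

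For $\mathsf{PP}^{\mathsf{NP}}$-hardness, take $\phi(x,y)$ as in Fact 2. By adding variables and clauses, we may assume that every satisfying $y$ contains a copy of $x$. Let $\mathbf I$ consist of the variables $x$, and let $\mathbf M$ consist of the variables $y$ and a new variable $Z$. Impose $\neg Z\vee C$ for every clause $C$, and $Z\vee\neg y_j$ for every $j$. Give $Z=\text{TRUE}$ twice the weight of $Z=\text{FALSE}$. A context $x$ then votes for the all-false explanation exactly when $\phi(x,\cdot)$ is unsatisfiable. Every other explanation receives at most one vote.

For $\mathsf{PP}$-hardness, take an instance $\sum_{j=1}^k a_jx_j=t$ with $a_j\ge0$ and $0\le t\le\sum a_j$, and a threshold $0\le q<2^k$. Let $s$ be its number of solutions. A context consists of $x$, a bit $Y$, and two selector bits. The selector bits choose one of the inequalities
$$\sum a_jx_j\le t,\qquad \sum a_j(1-x_j)\le\sum a_j-t,\qquad \sum 2^{j-1}x_j\le 2^k-q-1,\qquad 0\le-1 .$$
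The chosen inequality holds in a fraction $\frac12+(s-q)/2^{k+2}$ of the contexts.

Write the chosen inequality as $\sum_j b_j\le b$, where the $b_j$ are nonnegative integers. Let $T\ge1$ be an upper bound on all sides of all four inequalities, and put $\tau=1/(4T^2)$. Take $\mathbf M=\{H,G\}$. Use one table for each $j$ that gives weight $1+\tau b_j$ to $H=\text{TRUE}$ and weight $1$ otherwise. Use another that gives weight $1+\tau(b+\frac12)$ to $H=\text{FALSE}$ and weight $1$ otherwise. Halve all these tables, and impose $G=H\wedge Y$. We have
$$1+\tau\sum b_j\ \le\ \prod(1+\tau b_j)\ \le\ 1+\tau\Big(\sum b_j+\tfrac14\Big).$$
So a context votes for (FALSE, FALSE) exactly when its inequality holds. The remaining votes are split equally between two other explanations. Hence a majority exists if and only if $s>q$. Each weight table involves only $H$, the selector bits, at most one $x_j$, and its own observed child. The treewidth is therefore at most $4$. $\square$

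Since $\mathsf{PP}^{\mathsf{NP}}\subseteq\mathsf{P}^{\mathsf{PP}}$ [19], MAJORITY EXPLANATION is not $\mathsf{NP}^{\mathsf{PP}}$-hard unless $\mathsf{NP}^{\mathsf{PP}}=\mathsf P^{\mathsf{PP}}$.

## 4 An Algorithm That Is Faster Than Sampling

For a fixed context, the vote is computed by passing messages up a tree decomposition. For a random context, these messages are random vectors, and we approximate their distributions by signed measures with about $1/\varepsilon$ points.

There are two obstacles. First, combining two such measures at a branching node produces $1/\varepsilon^2$ pairs, which we cannot afford to list. Section 4.2 answers queries about the combination without listing it. Second, we must recover a small measure from inexact answers. Section 4.3 does so while multiplying the error by only a constant. On a tree of logarithmic height, the total loss is then polynomial.

### 4.1 Scores and Profiles

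Fix a rooted binary tree decomposition with $n$ nodes. Assign each probability table to a bag containing its variables, and substitute the evidence. Then $\Pr(\mathbf m,\mathbf i,\mathbf e)=\prod_t\psi_t$, with one table $\psi_t$ for each node $t$. To represent abstention, add a binary variable $A$ to $\mathbf M$ and to every bag.

Let $\mathbf X_t$ be the bag at $t$, and let $\mathbf S_t$ be its intersection with the parent bag (empty at the root). Let $\mathbf D_t$ consist of the variables that occur in the subtree at $t$ but not in $\mathbf S_t$. Put
$$d=\max_t|\Omega(\mathbf X_t\cap\mathbf M)|.$$
Number the explanations lexicographically by $0\le r(\mathbf m)<R$. This mixed-radix number is a sum $\sum_t r_t$, where $r_t$ is the contribution of the variables in $(\mathbf X_t\setminus\mathbf S_t)\cap\mathbf M$.

**Lemma 4.1.** *In time polynomial in the size of the tables $\psi_t$, one can compute integer tables $f_t$ with the following properties in every context. Different explanations have different scores $\sum_tf_t$. The explanation with the highest score has $A=1$ if the context abstains, and otherwise is its vote together with $A=0$.*

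*Proof.* For $A=0$, multiply the tables by a common denominator $D$, so that their entries are integers between $0$ and $D$. Replace each zero by $1/(4D^n)$. For $A=1$, let the root table be $\frac12$ and all other tables be $1$. Formerly positive products are now at least $1$, and formerly zero products are at most $\frac14$. So $A=1$ wins exactly in the abstaining contexts.

Rescale once more to obtain positive integer tables $\psi'_t$. All their products are at most some $P$ of polynomial bit length. The binary logarithms of distinct products differ by at least $1/P$. Let $f_t$ be an integer within $1$ of $3nRP\log_2\psi'_t$, minus $3nr_t$. A larger product now wins by at least $3nR-2n-3n(R-1)>0$. Between equal products, the smaller number $r$ wins by at least $3n-2n>0$. $\square$

We discard explanations with $A=1$ from the final output.

Contexts can be generated from the root downwards. Given $\mathbf s\in\Omega(\mathbf S_t\cap\mathbf I)$, draw an assignment $\mathbf y$ to $(\mathbf X_t\setminus\mathbf S_t)\cap\mathbf I$ with probability $\kappa_t(\mathbf y\mid\mathbf s)$. Then continue independently in the two subtrees.

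For uniform $\mu$, each $\kappa_t$ is uniform. For posterior $\mu$, add to $\mathbf I$ a copy of every original explanation variable, in the same bags as the original. The scores ignore these copies. Give the enlarged contexts the distribution $\Pr(\mathbf m',\mathbf i\mid\mathbf e)$. This distribution factorizes over the bags, so junction-tree inference supplies the $\kappa_t$. The value of $d$ does not change.

Fix $t$, $\mathbf s$, and an *inner context* $\mathbf x\in\Omega(\mathbf D_t\cap\mathbf I)$. For $\mathbf a\in\Omega(\mathbf S_t\cap\mathbf M)$, maximize the sum of the score tables in the subtree over all assignments to $\mathbf D_t\cap\mathbf M$. The maximizer is unique by Lemma 4.1, because competing assignments can be extended in the same way outside the subtree. Let $v_{\mathbf a}$ be the maximum. Let $\rho_{\mathbf a}$ be the maximizer's contribution to $r$, which identifies the maximizer.

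The *$\mathbf a$-profile* of $\mathbf x$ is the vector
$$\big((v_{\mathbf b}-v_{\mathbf a})_{\mathbf b\ne\mathbf a},\ \rho_{\mathbf a}\big).$$
It has at most $d$ coordinates. All of them lie in $[-U,U]$, for a power of two $U\ge2$ of polynomial bit length. Let $\lambda_{t,\mathbf s,\mathbf a}$ be the distribution of this profile. At the root, the profile is just the number of the winning explanation.

Let $t$ have children $t_1$ and $t_2$. A missing child is treated as an empty bag with score and profile $0$. Subscripts $1$ and $2$ on assignments denote restriction to the children's separators. For $\mathbf u\in\Omega(\mathbf X_t\cap\mathbf M)$, put
$$z_{\mathbf u}=f_t(\mathbf u,\mathbf s,\mathbf y)+v^{1}_{\mathbf u_1}+v^{2}_{\mathbf u_2}.$$
Then $v_{\mathbf b}$ is the maximum of $z_{\mathbf u}$ over all $\mathbf u$ that extend $\mathbf b$.

Consider the event that $\mathbf u$ is the best extension of $\mathbf a$ and that the $\mathbf a$-profile is at most $\theta$. It is the conjunction of the following inequalities, of which there are at most $d$:
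$$\begin{aligned}
z_{\mathbf u'}-z_{\mathbf u}&\le-1&&\text{for }\mathbf u'\neq\mathbf u\text{ extending }\mathbf a,\\
z_{\mathbf u'}-z_{\mathbf u}&\le\theta_{\mathbf b}&&\text{for }\mathbf u'\text{ extending }\mathbf b\ne\mathbf a,\\
r_t(\mathbf u)+\rho^1_{\mathbf u_1}+\rho^2_{\mathbf u_2}&\le\theta_\rho .
\end{aligned}$$
Each inequality has the form $p+q\le\text{constant}$. Here $p$ is either zero or a coordinate of the first child's $\mathbf u_1$-profile, and $q$ is either zero or a coordinate of the second child's $\mathbf u_2$-profile. The choice of coordinates does not depend on $\theta$. Calling this event $E_{\mathbf y,\mathbf u,\theta}$, we obtain
$$\lambda_{t,\mathbf s,\mathbf a}(\le\theta)=\sum_{\mathbf y}\kappa_t(\mathbf y\mid\mathbf s)\sum_{\mathbf u\text{ extends }\mathbf a}\big(\lambda_{t_1,\mathbf s_1,\mathbf u_1}\otimes\lambda_{t_2,\mathbf s_2,\mathbf u_2}\big)(E_{\mathbf y,\mathbf u,\theta}).\tag{1}$$

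In the rest of Section 4, $d$ and an integer $\ell\ge2$ are fixed. Implied constants may depend on them, except in exponents of the form $O(d/\ell)$, where the constant is absolute. Put $C=6(2\ell)^d$.

### 4.2 Queries About Sums

**Lemma 4.2.** *Let $\alpha$ and $\beta$ be signed measures on the integer points of $[-U,U]^d$. Suppose each has norm at most $C$ and at most $S$ points, with dyadic weights of $O(\log S)$ bits. Given at most $S$ orthants, one can compute their weights under the convolution $\alpha*\beta$, each within $1/S$, in deterministic time $O(S^{1+2/\ell})\cdot(\log U)^{O(1)}$.*

*Proof.* Split both measures into positive and negative parts. It suffices to treat nonnegative measures with error $1/(4S)$. Translate them so that all coordinates lie in $[0,2^L)$, where $2^L=4U$. Orthants with a negative threshold then have weight zero.

*From inequalities to equalities.* For $0\le x,y<2^L$, put $z_j=2^j(\lfloor x/2^j\rfloor+\lfloor y/2^j\rfloor)$. This sequence is nonincreasing, from $z_0=x+y$ to $z_L=0$. For $\theta\ge0$ it follows that
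$$[x+y\le\theta]=1-\sum_{j<L}[z_{j+1}\le\theta<z_j].$$
The number $z_{j+1}$ is a multiple of $2^{j+1}$, and $z_j-z_{j+1}\in\{0,2^j,2^{j+1}\}$. So the $j$th condition holds for at most two values of the pair $(z_j,z_{j+1})$.

Multiply these identities over the $d$ coordinates. The indicator of an orthant becomes a signed sum of at most $(2L+1)^d$ indicators $[\varphi(x)+\varphi(y)=z]$. Here $\varphi$ is one of $(L+1)^d$ maps that do not depend on the orthant. Each map lists at most $2d$ truncated coordinates. We pack these into one integer of $O(L)$ bits, leaving room for carries.

It remains to solve the following problem for each $\varphi$. We have two nonnegative measures of mass at most $C$ on $O(L)$-bit integers, and $O(S)$ targets $z$. For each target we need the mass of the pairs with $x+y=z$, within $1/S'$, where $S'=4(2L+1)^dS$.

*Choosing moduli.* For a modulus $q$, let $a_q(z)$ be the mass of the pairs with $x+y\equiv z\pmod q$. One exact cyclic convolution of length $q$ gives all these values, in time nearly linear in $q+S$. The *excess* of $q$ at $z$ is the part of $a_q(z)$ that comes from pairs with $x+y\ne z$. Initially every target has modulus $1$ and excess at most $C^2$.

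Choose $L'=O(L)$ such that $|x+y-z|<2^{L'}$ always holds. Put $h=2\lceil(C^2S')^{1/\ell}\rceil$, and let $\Pi$ be the set of the first $hL'$ primes. A nonzero difference $x+y-z$ is divisible by at most a fraction $1/h$ of these primes.

Suppose that $z$ currently has modulus $q$ and excess $\xi$. The average excess of $\operatorname{lcm}(q,p)$ over $p\in\Pi$ is then at most $\xi/h$. Rank the primes by $a_{\operatorname{lcm}(q,p)}(z)$, and call the lower half *good* for $z$. This is also the ranking by excess. By Markov's inequality, every good prime leaves excess at most $2\xi/h$.

Among the targets that share the modulus $q$, some prime is good for at least half. Give those targets that prime, and repeat with the others. Thus $q$ is replaced by $O(\log S)$ new moduli, and every excess is multiplied by at most $2/h$. After $\ell$ rounds, every excess is at most $1/S'$.

There are $O(\log S)^\ell$ moduli in total, and for each we compute $|\Pi|$ convolutions. Every convolution has length at most $(\max\Pi)^\ell\le S(L\log S)^{O(1)}$. Since $|\Pi|\le S^{1/\ell}L^{O(1)}$, the time bound follows. $\square$

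### 4.3 Rebuilding a Distribution

Let $\lambda$ be an unknown probability distribution on the integer points of $[-U,U]^d$. Suppose an oracle returns its orthant probabilities within $\eta$, as dyadic numbers of $O(\log(1/\eta))$ bits. Here $\eta\le2^{-d}$ is a power of two. The answers need not be consistent with each other. By inclusion–exclusion, the oracle gives the probability of any box within $\eta'=2^d\eta$. We construct a signed measure in four steps.

**Step 1: breakpoints.** Fix a coordinate, and let $F$ be its distribution function. For each integer $1\le i\le1/\eta$, find $p_i\in[-U,U]$ such that
$$F(p_i)\ge(i-1)\eta\qquad\text{and}\qquad F(p_i-1)\le(i+1)\eta .$$
Binary search achieves this. Start with the ends $-U-1$ and $U$. Move the upper end to the midpoint if the answer there is at least $i\eta$, and move the lower end otherwise.

Let $g$ be the least power of two with $g^\ell>1/\eta$. Sort the distinct breakpoints. For $0\le j\le\ell$, let *level $j$* consist of every $g^{\ell-j}$th breakpoint, together with $\pm\infty$. Consecutive points of a level bound its intervals $(p^-,p^+]$. Level $0$ has one interval, and each interval of level $j<\ell$ splits into at most $g$ intervals of level $j+1$. Do this for every coordinate.

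**Step 2: heavy boxes.** For $\mathbf j\in\{0,\dots,\ell-1\}^d$, a box of *scale* $\mathbf j$ is a product of intervals of levels $j_1,\dots,j_d$. Keep the single box of scale $\mathbf 0$.

Process the other scales in order of increasing coordinate sum. For each, choose a scale obtained by lowering one coordinate by $1$, and query the boxes that lie inside its kept boxes. Keep those whose estimated probability is at least $2\eta'$.

Every kept box has probability at least $\eta'$, so at most $1/\eta'$ boxes are kept at each scale. By induction, every box of probability at least $3\eta'$ is kept.

**Step 3: local fitting.** Refining every side of a kept box $P$ by one level divides it into at most $g^d$ *cells*. A *corner* of $P$ is a box $\prod_k(P_k^-,Q_k^+]$, where $Q$ is a cell of $P$. Query all corners.

By linear programming, find nonnegative cell weights $\sigma_P(Q)$ that match every one of these answers within $\eta'$. The true cell probabilities are a feasible solution. Round the weights down to multiples of $\eta/g^d$. On every corner, $\sigma_P$ now differs from $\lambda$ by at most $2\eta'+\eta\le3\eta'$. Since $P$ is itself a corner, we also have
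$$\sigma_P(P)\le\lambda(P)+2\eta'\le3\lambda(P).\tag{2}$$

**Step 4: assembly.** Write $\langle p\rangle$ for the unit mass at $p$, with $\langle+\infty\rangle=0$. Output
$$\nu=\sum_{\mathbf j}\ \sum_{P\text{ kept at scale }\mathbf j}\ \sum_{Q\text{ cell of }P}\sigma_P(Q)\bigotimes_{k=1}^d\big(\langle Q_k^+\rangle-\langle P_k^+\rangle\big).$$

**Lemma 4.3.** *The measure $\nu$ is supported in $[-U,U]^d$, has norm at most $C$, and is $C\eta$-close to $\lambda$. It has $O(\eta^{-1-d/\ell})$ points, with dyadic weights of $O(\log(1/\eta))$ bits. The construction makes $O(\log U)$ batches of $O(\eta^{-1-d/\ell})$ queries, and otherwise takes time $\eta^{-1-O(d/\ell)}(\log U)^{O(1)}$.*

*Proof.* All coordinates of points of $\nu$ are breakpoints. Boxes of the same scale are disjoint, so (2) gives $\|\nu\|\le3\cdot2^d\ell^d\le C$.

The bounds on size and time follow from $g\le2\eta^{-1/\ell}$. The binary searches run in parallel, and Step 2 uses one batch per scale. Step 3 solves $O(1/\eta)$ linear programs, each with $O(g^d)$ variables and constraints.

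For closeness, fix $\theta$. Let $\theta_k^{j}$ be the largest level-$j$ point of coordinate $k$ that is at most $\theta_k$. We claim that the distribution function $F$ of this coordinate satisfies
$$F(\theta_k)-F(\theta_k^\ell)\le3\eta .$$
This is clear if $F(\theta_k)\le2\eta$. Otherwise, take the largest $i\ge1$ with $(i+1)\eta<F(\theta_k)$. Then $F(p_i-1)<F(\theta_k)$, so $p_i\le\theta_k$. Hence $F(\theta_k^\ell)\ge(i-1)\eta\ge F(\theta_k)-3\eta$, as claimed. Replacing $\theta$ by $\theta^\ell$ therefore changes $\lambda(\le\theta)$ by at most $3d\eta$.

The orthant below $\theta^\ell$ is the disjoint union of the $\ell^d$ boxes
$$J_{\mathbf j}=\prod_k\big(\theta_k^{j_k},\theta_k^{j_k+1}\big].$$
Let $P_{\mathbf j}$ be the box of scale $\mathbf j$ with lower ends $\theta_k^{j_k}$. Then $J_{\mathbf j}$ is either empty or a corner of $P_{\mathbf j}$.

The tensor product in Step 4 gives the orthant below $\theta$ the weight $\prod_k[Q_k^+\le\theta_k<P_k^+]$. This equals $1$ exactly when $P=P_{\mathbf j}$ and $Q\subseteq J_{\mathbf j}$. So scale $\mathbf j$ contributes $\sigma_{P_{\mathbf j}}(J_{\mathbf j})$ to $\nu(\le\theta)$ if $P_{\mathbf j}$ is kept, and contributes $0$ otherwise. In the first case Step 3, and in the second case Step 2, shows that the contribution is within $3\eta'$ of $\lambda(J_{\mathbf j})$. The total error is at most $3d\eta+3\ell^d\eta'\le C\eta$. $\square$

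Both lemmas also apply in dimensions below $d$.

### 4.4 The Algorithm

Use a binary decomposition of width at most $3w+2$ and height $H=O(\log\|\mathcal B\|)$, where leaves have height $1$. Then $d\le2c^{3w+3}$. Let $K\ge d(C+3)$ be a constant power of two. Let $\eta_H$ be the largest power of two that is at most $\varepsilon/2^d$, and put $\eta_{h-1}=\eta_h/K^2$.

> **for** each node $t$, in order of increasing height $h$, and each $\mathbf s$ and $\mathbf a$ **do**
> construct $\nu_{t,\mathbf s,\mathbf a}$ by Lemma 4.3 with $\eta=K\eta_{h-1}$, answering its queries by (1) with the children's measures $\nu$ in place of $\lambda$
> **end for**
> Output the points and weights of the root measure.

**Theorem 4.4.** *For fixed treewidth $w$, cardinality $c$ and $\delta>0$, APPROXIMATE SHARES can be solved deterministically in time $\mathrm{poly}(\|\mathcal B\|)\cdot\varepsilon^{-1-\delta}$.*

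*Proof.* We show by induction that at a node of height $h$, the measure $\nu_{t,\mathbf s,\mathbf a}$ has norm at most $C$ and is $\eta_h$-close to $\lambda_{t,\mathbf s,\mathbf a}$. For missing children we use the exact point mass.

Consider one event $E$ in (1). Let $\lambda_1,\lambda_2$ be the children's distributions and $\nu_1,\nu_2$ their approximations. When one child's profile is fixed, $E$ restricts the other's to an orthant or to the empty set. From
$$\nu_1\otimes\nu_2-\lambda_1\otimes\lambda_2=(\nu_1-\lambda_1)\otimes\nu_2+\lambda_1\otimes(\nu_2-\lambda_2)$$
we see that the substitution changes the weight of $E$ by at most $(C+1)\eta_{h-1}$.

Map each child's profile to the vector of terms that it contributes to the inequalities defining $E$. Then $(\nu_1\otimes\nu_2)(E)$ is the weight of an orthant under the convolution of the two image measures. For a whole batch of thresholds, Lemma 4.2 computes these weights within $\eta_{h-1}$.

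The inner sum in (1) has at most $d$ terms, and the outer sum is an average. After rounding the result to a multiple of $\eta_{h-1}$, its error is at most
$$d(C+2)\eta_{h-1}+\eta_{h-1}\le K\eta_{h-1}.$$
We therefore have a valid oracle for the probability distribution $\lambda_{t,\mathbf s,\mathbf a}$. Lemma 4.3 returns a measure of norm at most $C$, with error at most $CK\eta_{h-1}\le\eta_h$. This completes the induction.

At the root, the share of $\mathbf m$ is the weight of the single point $r(\mathbf m)$. A point on the line is a difference of two orthants. So every estimate has error at most $2\eta_H\le\varepsilon$.

Since $K$ is constant and $H$ is logarithmic, $1/\eta_0\le\mathrm{poly}(\|\mathcal B\|)/\varepsilon$. There are polynomially many calls to the two lemmas. Each takes time $\mathrm{poly}(\|\mathcal B\|)\cdot\eta_0^{-1-O(d/\ell)}$. Choosing $\ell$ to be a sufficiently large multiple of $d/\delta$ proves the theorem. $\square$

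**Corollary 4.5.** *For fixed $w$, $c$ and $\delta>0$, an explanation with share $p>\frac12$, if there is one, can be found deterministically in time $\mathrm{poly}(\|\mathcal B\|)\cdot(p-\frac12)^{-1-\delta}$. The value of $p$ need not be known.*

*Proof.* Try $\varepsilon=\frac12,\frac14,\dots$ until some estimate exceeds $\frac12+\varepsilon$. That explanation has a majority. The search stops at the latest when $2\varepsilon<p-\frac12$. $\square$

The corresponding number of samples in [12] is proportional to $(p-\frac12)^{-2}$.

The exponent in Theorem 4.4 cannot be lowered below $1$. To see this, take $k$ independent uniform intermediate bits, each copied by its own explanation variable. The treewidth is $1$, and all $2^k$ explanations have share $2^{-k}$. For $\varepsilon=2^{-k-1}$, the output must list all of them.

## 5 A Fixed-Parameter Algorithm

The degree of the polynomial in Theorem 4.4 depends on the treewidth. We now remove this dependence, at the price of a higher power of $1/\varepsilon$. The algorithm keeps a small weighted set of actual inner contexts at each node. All weights are nonnegative, so errors add instead of multiplying. In this section $d$ is not treated as a constant.

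**Lemma 5.1.** *Let $\alpha$ be a rational probability distribution on a set $P$, let at most $d$ maps from $P$ to $\mathbb Z^d$ be given, and let $N$ be a positive integer. In deterministic time $2^{O(d)}$ times a polynomial in the input size, one can find a distribution $\beta$ on $P$ whose weights are multiples of $1/N$. Under each of the maps, the images of $\alpha$ and $\beta$ are $\eta$-close, where*
$$\eta=2d\cdot144^d(2|P|)^{1/4}/N .$$

*Proof.* For each map, define a family $\mathcal F(P,k)$ of subsets of $P$. If $k=0$ or $|P|\le1$, it is $\{P\}$. Otherwise, sort by coordinate $k$, split $P$ into a lower half $P^-$ and an upper half $P^+$, and put
$$\mathcal F(P,k)=\mathcal F(P^-,k)\cup\mathcal F(P^+,k)\cup\mathcal F(P^-,k-1).$$

For $|P|\le2^h$, consider two quantities. The first is the largest number of members that contain any one point. The second is the largest number of members needed to partition the points lying in an orthant of the first $k$ coordinates. A threshold on coordinate $k$ selects either a subset or a superset of $P^-$. So both quantities are bounded by the solution of
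$$\Phi(h,k)=\Phi(h-1,k)+\Phi(h-1,k-1),\qquad\Phi(0,k)=\Phi(h,0)=1.$$
By induction, $\Phi(h,k)\le12^k(13/12)^h$. Put $\Phi=\Phi(\lceil\log_2|P|\rceil,d)$. Since $(13/12)^8<2$, we have $\Phi^2\le144^d(2|P|)^{1/4}$. Over all maps, each point belongs to at most $\Delta=d\Phi$ sets.

Now round the fractional parts of the numbers $N\alpha(p)$ to $0$ or $1$, by the method of Beck and Fiala [2]. Suppose $f>0$ entries are still fractional. Then $f\ge2$, because their sum is an integer. Call a set *active* if it contains more than $2\Delta$ fractional entries. There are fewer than $f/2$ active sets.

Fix the integral entries, keep the others in $[0,1]$, and require that the total sum and the sums over active sets retain their original values. The current vector is feasible, and there are fewer than $f$ equations. So a vertex of this polytope has fewer than $f$ fractional entries. Move to such a vertex and repeat. All right-hand sides come from the original data and the fixed integral entries, so bit lengths remain polynomial.

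The sum over a set can change only after the set becomes inactive, and then by at most $2\Delta$. The probability of an orthant therefore changes by at most $2\Delta\Phi/N\le\eta$. $\square$

**Theorem 5.2.** *APPROXIMATE SHARES can be solved deterministically in time $2^{O(c^{w+1})}(\|\mathcal B\|/\varepsilon)^{O(1)}$.*

*Proof.* Apply Section 4.1 to a binary decomposition of width $w$, so that $d\le2c^{w+1}$. Put
$$b=\max_t|\Omega(\mathbf X_t\cap\mathbf I)|,\qquad N=2b\,\lceil4d\cdot144^d\,n/\varepsilon\rceil^2 .$$
Working upwards, we construct a distribution $\beta_{t,\mathbf s}$ on at most $N$ inner contexts. Draw $\mathbf y$ from $\kappa_t(\cdot\mid\mathbf s)$, and draw the children's inner contexts independently from their distributions $\beta$. This defines a distribution $\alpha_{t,\mathbf s}$ on at most $bN^2$ inner contexts, which we list explicitly. Compute their profiles by dynamic programming. Apply Lemma 5.1, with the $\mathbf a$-profiles as the maps, to obtain $\beta_{t,\mathbf s}$. Our choice of $N$ gives $2\eta\le\varepsilon/n$.

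A *test* at $(t,\mathbf s)$ is a set $\{\mathbf x:\mathbf m\text{ has the highest score in context }(\mathbf x,\mathbf z)\}$. Here $\mathbf m$ is an explanation, and $\mathbf z$ is an assignment to $\mathbf I\setminus\mathbf D_t$ that extends $\mathbf s$.

Let $\mathbf a$ be the restriction of $\mathbf m$ to the separator. Let $o_{\mathbf b}$ be the best total score outside the subtree, given $\mathbf b$ and $\mathbf z$. This score does not depend on $\mathbf x$. If the outside part of $\mathbf m$ does not attain $o_{\mathbf a}$, the test is empty. Otherwise, the test requires that $\rho_{\mathbf a}$ has the value prescribed by $\mathbf m$, and that
$$v_{\mathbf b}-v_{\mathbf a}\le o_{\mathbf a}-o_{\mathbf b}-1\qquad\text{for all }\mathbf b\ne\mathbf a.$$
In terms of the $\mathbf a$-profile, this is a difference of two orthants. Replacing $\alpha_{t,\mathbf s}$ by $\beta_{t,\mathbf s}$ therefore changes the probability of any test by at most $\varepsilon/n$.

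Let $\mathrm{err}(t)$ be the largest error of $\beta_{t,\mathbf s}$ on a test, over all $\mathbf s$, relative to the true distribution of inner contexts. Fixing $\mathbf y$ and one child's inner context turns a test at $t$ into a test at the other child. Replacing the children's distributions one at a time gives
$$\mathrm{err}(t)\le\mathrm{err}(t_1)+\mathrm{err}(t_2)+\varepsilon/n .$$
So the error at the root is at most $\varepsilon$. The probabilities of the tests at the root are exactly the shares. We output the weighted votes of the at most $N$ contexts that remain there. The running time is $2^{O(d)}$ times a polynomial in $b$, $N$ and $\|\mathcal B\|$, as required. $\square$

## 6 Conclusion

In networks of bounded treewidth and cardinality, a margin makes the most simple explanation tractable without any use of randomness. Moreover, sampling does not have the best dependence on that margin. Table 1 summarizes the results.

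| Problem | Restriction | Result |
|---|---|---|
| MAJORITY EXPLANATION | none | $\mathsf{PP}^{\mathsf{NP}}$-complete (Thm. 3.1) |
| MAJORITY EXPLANATION | $c=2$, $w\le4$ | $\mathsf{PP}$-complete (Thm. 3.1) |
| APPROXIMATE SHARES | $w,c,\delta$ fixed | deterministic, $\varepsilon^{-1-\delta}$ times a polynomial (Thm. 4.4) |
| APPROXIMATE SHARES | parameters $w,c$ | deterministic FPT, polynomial in $1/\varepsilon$ (Thm. 5.2) |

Table 1: Summary of results.

The improvement over sampling is asymptotic in $1/\varepsilon$. The dependence on the network is much worse, and we make no claim of practical speed or cognitive plausibility.

Two questions remain. We do not know whether one algorithm can be both fixed-parameter tractable and nearly linear in $1/\varepsilon$. Also, our lower bound concerns the list of all shares, so a single share might be computable with an exponent below $1$.
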